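# A Short Proof that Euclidean k-Clustering Has Low Average Sensitivity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yoshida and Ito showed that any $\alpha$-approximation algorithm for weighted Euclidean $(k,\ell)$-clustering yields an algorithm that is $(1+\epsilon)\alpha$-approximate with probability $1-\delta$ and has low average sensitivity. We give a short proof of this theorem and improve the dependence on $\epsilon$ from $\epsilon^{-3}$ to $\epsilon^{-2}$. We sample a coreset from a distribution given by an explicit formula, so there is no preliminary clustering to compute or analyze. The proof quotes only two standard facts from VC theory. Computing the distribution takes nearly quadratic time in the number of points. A variant takes linear time, with a worse dependence on $\ell$.

## 1 Introduction

Let $X$ be a multiset of $n\ge2$ points in $\mathbb R^d$, and let $\ell\ge1$. Euclidean $(k,\ell)$-clustering asks for a set $Z\subset\mathbb R^d$ of at most $k$ centers that minimizes
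$$\mathrm{cost}_X(Z)=\sum_{x\in X}f_Z(x),\qquad\text{where } f_Z(x)=\min_{z\in Z}\|x-z\|^\ell .$$
Write $X-y$ for $X$ with the point $y$ deleted. The *average sensitivity* of a randomized algorithm $A$ on $X$ is
$$\frac1n\sum_{y\in X}d_{TV}\bigl(A(X),A(X-y)\bigr).$$

The main theorem of Yoshida and Ito [16] is their general transformation (Section 3 there; its core, Lemma 3.5, is proved in their Appendix B). It runs an arbitrary approximation algorithm on a coreset of size
$$m_0=\tilde O\left(\frac{2^{2\ell}k}{\epsilon^2}\Bigl(dk\ell+\log\frac1\delta\Bigr)\right)$$
and has average sensitivity $O(m_0/(\epsilon n))$. We prove the theorem with a better bound.

**Theorem 1.1.** *Let $A$ be an $\alpha$-approximation algorithm for weighted Euclidean $(k,\ell)$-clustering, and let $\epsilon,\delta\in(0,1)$. For some*
$$m=O\left(\frac{2^\ell(k+2^\ell)}{\epsilon^2}\Bigl(dk\log(2k)\,(\ell+\log k)+\log\frac1\delta\Bigr)\right),$$
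*there is an algorithm that*

1. *outputs a $(1+\epsilon)\alpha$-approximation with probability at least $1-\delta$, and*
2. *has average sensitivity at most*
$$\frac{12m}{n}=\tilde O\left(\frac{2^{2\ell}k}{\epsilon^2n}\Bigl(dk\ell+\log\frac1\delta\Bigr)\right).$$

*It uses $O((n^2+m)(d+\log n))$ operations on reals and one call to $A$ on $m$ weighted points.*

If the guarantee of $A$ holds only in expectation, or only with some probability, then item 1 inherits that qualification.

**Our approach.** The proof in [16] first computes a random clustering by $D^\ell$-sampling. It therefore needs the approximation ratio of $D^\ell$-sampling, a theorem on its average sensitivity, and a lemma that turns an approximate clustering into sampling probabilities. It then splits the total variation distance into three terms, for the clustering, the sampled points and their weights, each conditioned on the previous ones.

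Our proof has no such first stage. The sampling probability of $x$ is proportional to
$$\min_{x\in B\subseteq X}\ \frac{1+\theta\sum_{y\in B}\|x-y\|^\ell}{|B|}$$
for a suitable scale $\theta$. This quantity is stable because only the points of the minimizing set $B$ matter to it, and each has relative influence about $1/|B|$. The coreset consists of a fixed number of independent samples, so no conditioning is needed. We also make the random weights exactly unbiased, which saves the factor $1/\epsilon$.

Section 3 contains the whole proof. Section 4 derives the consistent clustering result of [16], with the same saving. Our distribution is slower to compute than $D^\ell$-sampling, so Appendix A adds a linear-time variant, which matches Theorem 1.1 up to logarithmic factors when $\ell$ is fixed. We do not revisit the dynamic data structures or the lower bound of [16].

**Related work.** The systematic study of average sensitivity began with Varma and Yoshida [15]. Randomly perturbed coreset weights come from [16]. Dong and Yoshida [5] applied them to general losses, again with a bound of the form $O(m/(\epsilon n))$, and Sakaue and Yoshida [13] used such coresets to prove regret bounds. Our sampler is this perturbation with constant width and a correction for its bias.

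Importance sampling for coresets was developed by Langberg and Schulman [9] and Feldman and Langberg [6]; see also [2, 14]. Our proof of Lemma 3.2(b) follows their standard argument.

The formula above comes from facility location. For $\ell=1$, it is $\theta$ times the radius of Mettu and Plaxton [11] for opening cost $1/\theta$. Bădoiu, Czumaj, Indyk and Sohler [3] related the sum of these radii to the optimal cost, and (4) below is an inequality of that kind. Tuning the opening cost to the number of centers is an idea of Jain and Vazirani [8]. Our contribution is to use these radii as sampling probabilities and to show that they are stable under deletions.

## 2 Preliminaries

Copies of a point are treated as distinct elements of $X$. Vectors and distributions on $X-y$ are extended to $X$ by zero. For $B\subseteq X$, we abbreviate $\mathrm{cost}_B(\{x\})$ to $\mathrm{cost}_B(x)$. We use the triangle inequality together with $(a+b)^\ell\le2^{\ell-1}(a^\ell+b^\ell)$.

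A list $C$ of points $x_j\in X$ with weights $w_j>0$ is an *$\epsilon$-coreset* if $\mathrm{cost}_C(Z):=\sum_jw_jf_Z(x_j)$ lies in $(1\pm\epsilon)\,\mathrm{cost}_X(Z)$ for every set $Z$ of at most $k$ centers.

The *pseudo-dimension* of a family $G$ of real functions is the VC dimension of the sets $\{(\omega,r):g(\omega)\ge r\}$, $g\in G$. We quote two general facts. Neither concerns stability, and both also underlie the usual coreset bounds [2].

**Fact 2.1** (Blumer et al. [4]). *Intersections of at most $k$ halfspaces in $\mathbb R^N$ have VC dimension $O(Nk\log(2k))$.*

**Fact 2.2** (Li, Long and Srinivasan [10]). *There is an absolute constant $c$ for which the following holds. Let $G$ be a family of $[0,1]$-valued functions of pseudo-dimension at most $D$, where $D\ge1$, on a countable probability space. Let $\eta,\delta\in(0,1)$ and $\nu\in(0,1/2]$, and draw*
$$m\ge\frac{c}{\eta^2\nu}\Bigl(D\log\frac1\nu+\log\frac1\delta\Bigr)$$
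*independent samples. With probability at least $1-\delta$, the sample mean $\hat g$ of every $g\in G$ satisfies $|\hat g-\mathbb Eg|\le\eta(\hat g+\mathbb Eg+\nu)$.*

## 3 General transformation

This section proves Theorem 1.1 from two lemmas. Say that a distribution $p$ on $X$ is *$S$-dominating* if
$$f_Z(x)\le S\,p(x)\,\mathrm{cost}_X(Z)$$
for every $x\in X$ and every set $Z$ of at most $k$ centers. Put $K=k+2^\ell$.

**Lemma 3.1.** *Every $X$ has a distribution $p_X$, independent of the order of its points and computable deterministically in $O(n^2(d+\log n))$ operations, such that*

- *(a) $p_X$ is $2^{\ell-1}K$-dominating, and*
- *(b) $\sum_{y\in X}d_{TV}(p_X,p_{X-y})\le4$.*

The second lemma concerns the following sampler.

> **Sample$(p,m)$.** Repeat $m$ times independently: draw $x$ from $p$, draw $u$ uniformly from $(p(x),2p(x)]$, and output $x$ with weight $1/(mu\ln2)$.

**Lemma 3.2.** *Let $p$ and $p'$ be distributions on $X$, and let $\epsilon,\delta\in(0,1)$.*

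- *(a) $d_{TV}(\mathrm{Sample}(p,m),\mathrm{Sample}(p',m))\le3m\,d_{TV}(p,p')$.*
- *(b) Suppose that $p$ is $S$-dominating with $S\ge2$, and that*
$$m\ge\frac{c'S}{\epsilon^2}\Bigl(dk\log(2k)\log S+\log\frac1\delta\Bigr)$$
*for a sufficiently large absolute constant $c'$. Then $\mathrm{Sample}(p,m)$ is an $\epsilon$-coreset with probability at least $1-\delta$.*

**Proof of Theorem 1.1.** Take $m$ from Lemma 3.2(b) with $S=2^{\ell-1}K$ and accuracy $\epsilon/3$. This number does not depend on $X$. Run $A$ on $\mathrm{Sample}(p_X,m)$.

With probability at least $1-\delta$, the sample is an $(\epsilon/3)$-coreset. The approximation ratio is then at most $\alpha\frac{1+\epsilon/3}{1-\epsilon/3}\le(1+\epsilon)\alpha$. Applying $A$ cannot increase total variation distance, so the average sensitivity is at most
$$\frac{3m}n\sum_{y\in X}d_{TV}(p_X,p_{X-y})\le\frac{12m}n .$$
Once $p_X$ is known, each sample takes $O(d+\log n)$ operations. $\square$

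### 3.1 Proof of Lemma 3.1

For $\theta\in[0,\infty]$, with the convention $\infty\cdot0=0$, define
$$s_\theta(x)=\min_{x\in B\subseteq X}\frac{1+\theta\,\mathrm{cost}_B(x)}{|B|}.\tag{1}$$
This is continuous and nondecreasing in $\theta$. It is constant for large $\theta$, because $B=\{x\}$ has cost zero. Also $\|s_0\|_1=1$. We may therefore set
$$\theta_X=\max\{\theta\in[0,\infty]:\|s_\theta\|_1\le K\},\qquad s=s_{\theta_X},\qquad p_X=s/\|s\|_1 .$$
By continuity,
$$\|s\|_1\le K,\quad\text{with equality if }\theta_X<\infty.\tag{2}$$

**Proof of (a).** Fix $Z$. We may assume that $\mathrm{cost}_X(Z)>0$. Put $\theta=1/\mathrm{cost}_X(Z)$. Averaging the inequality $f_Z(x)\le2^{\ell-1}(f_Z(y)+\|x-y\|^\ell)$ over $y\in B$ and then minimizing over $B\ni x$ gives
$$\frac{f_Z(x)}{\mathrm{cost}_X(Z)}\le2^{\ell-1}s_\theta(x).\tag{3}$$

Partition $X$ into at most $k$ nonempty clusters $P$ according to the nearest center in $Z$. Points $x,y$ in the same cluster satisfy $\|x-y\|^\ell\le2^{\ell-1}(f_Z(x)+f_Z(y))$. Taking $B$ in (1) to be the cluster of $x$, we get
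$$\|s_\theta\|_1\le\sum_P\Bigl(1+\frac\theta{|P|}\sum_{x,y\in P}\|x-y\|^\ell\Bigr)\le k+2^\ell\theta\,\mathrm{cost}_X(Z)=K.\tag{4}$$
Hence $\theta\le\theta_X$, and so $s_\theta(x)\le s(x)\le Kp_X(x)$. Together with (3), this proves (a).

**Proof of (b).** Let $a_y$ and $b_y$ be the vectors (1) for the input $X-y$, at the old scale $\theta_X$ and the new scale $\theta_{X-y}$ respectively.

First keep the old scale. Fix $x$, and let $B$ attain the minimum defining $s(x)$. For $y\ne x$ we have $a_y(x)\ge s(x)$, since the minimum is taken over fewer sets. Equality holds if $y\notin B$. For each of the $|B|-1$ points $y\in B-x$, the set $B-y$ shows that $a_y(x)-s(x)\le s(x)/(|B|-1)$. Finally, $a_x(x)=0$. Thus $\sum_y|a_y(x)-s(x)|\le2s(x)$, and
$$\sum_{y\in X}\|a_y-s\|_1\le2\|s\|_1.\tag{5}$$

Now change the scale. If $\theta_{X-y}=\theta_X$, then $b_y=a_y$. Otherwise, (2) and monotonicity give
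$$\begin{aligned}
\|a_y\|_1\le\|b_y\|_1\le K=\|s\|_1&\qquad\text{if }\theta_{X-y}>\theta_X,\\
\|a_y\|_1\ge\|b_y\|_1=K\ge\|s\|_1&\qquad\text{if }\theta_{X-y}<\theta_X.
\end{aligned}$$
In every case, $\|b_y\|_1$ lies between $\|a_y\|_1$ and $\|s\|_1$. A change of scale moves all coordinates in the same direction, so
$$\|b_y-a_y\|_1=\bigl|\|b_y\|_1-\|a_y\|_1\bigr|\le\bigl|\|s\|_1-\|a_y\|_1\bigr|\le\|s-a_y\|_1 .$$
Therefore
$$d_{TV}(p_X,p_{X-y})=\frac12\left\|\frac s{\|s\|_1}-\frac{b_y}{\|b_y\|_1}\right\|_1\le\frac{\|s-b_y\|_1}{\|s\|_1}\le\frac{2\|s-a_y\|_1}{\|s\|_1},$$
where the first inequality is the triangle inequality through $b_y/\|s\|_1$. Summing over $y$ and applying (5) proves (b).

**Running time.** Among sets of a given size, the best $B$ in (1) consists of the points nearest to $x$. After sorting distances, $s_\theta(x)$ is thus the lower envelope of $n$ known lines in $\theta$. The function $\|s_\theta\|_1$ is piecewise linear with at most $n^2$ breakpoints. Sorting and scanning them finds $\theta_X$. $\square$

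### 3.2 Proof of Lemma 3.2

**Proof of (a).** Each pair $(x,u)$ is uniform on the region
$$R_p=\{(x,u):x\in X,\ p(x)<u\le2p(x)\},$$
which has total length $1$. The total variation distance between the uniform distributions on $R_p$ and $R_{p'}$ is
$$|R_p\setminus R_{p'}|\le\sum_{x\in X}\Bigl((p'(x)-p(x))_++2\,(p(x)-p'(x))_+\Bigr)=3\,d_{TV}(p,p').\tag{6}$$
The output is a function of $m$ independent pairs, and this function does not depend on $p$. This proves (a).

**Proof of (b).** If $\mathrm{cost}_X(Z)=0$, then the sample $C$ also has cost zero. For every other $Z$, let
$$g_Z(x,u)=\frac{f_Z(x)}{S\,u\,\mathrm{cost}_X(Z)}.$$
On $R_p$ this lies in $[0,1]$, because $p$ is $S$-dominating. Put $\nu=(\ln2)/S$. Since $\int_t^{2t}du/u=\ln2$ for every $t>0$, we have
$$\mathbb E\,g_Z=\nu\qquad\text{and}\qquad\hat g_Z=\nu\rho_Z,\quad\text{where }\rho_Z=\frac{\mathrm{cost}_C(Z)}{\mathrm{cost}_X(Z)}.$$

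The inequality $g_Z(x,u)\ge r$ always holds when $r\le0$. When $r>0$, it says that
$$\|x\|^2-2\langle x,z\rangle+\|z\|^2\ge(S\,\mathrm{cost}_X(Z))^{2/\ell}\,(ru)^{2/\ell}\qquad\text{for all }z\in Z.$$
These are at most $k$ halfspace conditions on the point $(x,\|x\|^2,(ru)^{2/\ell})\in\mathbb R^{d+2}$. By Fact 2.1, the functions $g_Z$ have pseudo-dimension $O(dk\log(2k))$.

Apply Fact 2.2 with $\eta=\epsilon/4$. (To make the space countable, round $u$ up to a multiple of $\tau$ and let $\tau\to0$. Rounding changes $g_Z(x,u)$ by at most $\tau/p(x)$, uniformly in $Z$.) With probability at least $1-\delta$, every $Z$ satisfies
$$|\rho_Z-1|\le\frac\epsilon4(\rho_Z+2)\le\frac{3\epsilon}4+\frac14|\rho_Z-1|,$$
and hence $|\rho_Z-1|\le\epsilon$. $\square$

## 4 Consistent transformation

We next apply the construction to the random-order model. The points of $X$ arrive in uniformly random order, and the algorithm maintains a solution $Z_t$ for the multiset $X_t$ of the first $t$ points. Its *inconsistency* is $\mathbb E\sum_{t=2}^n|Z_t\triangle Z_{t-1}|$. The following bound improves Theorem C.2 of [16] by a factor of $1/\epsilon$.

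**Theorem 4.1.** *Let $A,\epsilon,\delta,m$ be as in Theorem 1.1. In the random-order model, there is an algorithm with inconsistency at most $24km\ln n$ such that each $Z_t$ is a $(1+\epsilon)\alpha$-approximation for $X_t$ with probability at least $1-\delta$.*

**Proof.** Write $R_t$ for the region $R_p$ with $p=p_{X_t}$. We maintain $m$ independent uniform points of $R_t$. At step $t\ge2$, keep each point that lies in $R_t$, and replace each other point by a fresh uniform point of $R_t\setminus R_{t-1}$. Both regions have length $1$, so the resulting points are independent and uniform on $R_t$. Run $A$ on the corresponding weighted list at step $1$ and whenever a point is replaced. The approximation guarantee follows as in Theorem 1.1.

Given $X_t$, the last arrival is uniform in $X_t$. By (6) and Lemma 3.1(b), a replacement occurs at step $t$ with probability at most $12m/t$. Such a step adds at most $2k$ to the inconsistency, and $\sum_{t=2}^n1/t\le\ln n$. $\square$

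## A Linear-time transformation

This appendix is not needed for Theorem 1.1. It combines Lemma 3.2 with $D^\ell$-sampling, the first stage used in [16].

**Theorem A.1.** *Under the assumptions of Theorem 1.1, item 1 holds for an algorithm with average sensitivity $O(m'/n)$, where*
$$m'=\tilde O\left(\frac{2^{4\ell}k}{\epsilon^2}\Bigl(dk\ell+\log\frac1\delta\Bigr)\right).$$
*The algorithm uses $O(ndk\log(2/\delta)+m'(d+\log n))$ operations and one call to $A$ on $m'$ weighted points.*

$D^\ell$-sampling starts a list $Z$ with a uniform point of $X$. It then repeatedly appends a point $x$, chosen with probability $f_Z(x)/\mathrm{cost}_X(Z)$, until $|Z|=k$ or the cost is zero. Arthur and Vassilvitskii [1] proved that its expected cost is at most $2^{2\ell}(\ln k+2)$ times the optimum.

The next lemma recovers the $O(k/n)$ bound in Theorem 2.1 of [16]. It rests on the observation that only the deletion of a chosen center matters, which is also used in machine unlearning [7, 12].

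**Lemma A.2.** *$D^\ell$-sampling has average sensitivity at most $k/n$.*

**Proof.** The probability of an output list is a product of fractions. If the list avoids $y$, then deleting $y$ preserves the numerators and the stopping condition, and does not increase the denominators. The total variation distance is therefore at most $\Pr[y\in Z]$. These probabilities sum to at most $k$. $\square$

**Proof of Theorem A.1.** Given an output $Z$, form its clusters, breaking ties in favor of earlier centers. Let $q_Z$ be the equal mixture of the uniform distributions on these clusters and, if $\mathrm{cost}_X(Z)>0$, the distribution $f_Z/\mathrm{cost}_X(Z)$. Let $p$ be the average of $q_Z$ over $L=\lceil8\ln(2/\delta)\rceil$ independent runs. Run $A$ on $\mathrm{Sample}(p,m')$. This takes the stated number of operations.

Call a run *good* if its cost is at most $\beta=2^{2\ell+1}(\ln k+2)$ times the optimum. By Markov's and Hoeffding's inequalities, at least $L/4$ runs are good with probability at least $1-\delta/2$.

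Let $Z$ be good, and let $P$ be the cluster of $x$. Then $\mathrm{cost}_P(x)\le2^{\ell-1}(|P|f_Z(x)+\mathrm{cost}_X(Z))$. For any solution $W$ of positive cost, (3) with $B=P$ gives
$$\frac{f_W(x)}{\mathrm{cost}_X(W)}\le4^\ell\beta\left(\frac{f_Z(x)}{\mathrm{cost}_X(Z)}+\frac1{|P|}\right)\le4^\ell\beta(k+1)\,q_Z(x),$$
where $0/0$ is read as $0$. So $p$ is $4^{\ell+1}\beta(k+1)$-dominating with probability at least $1-\delta/2$. Lemma 3.2(b), with parameters $\epsilon/3$ and $\delta/2$, gives the value of $m'$ and the approximation guarantee.

For the average sensitivity, couple each run on $X$ optimally with a run on $X-y$. By Lemma A.2, the probabilities that some pair of runs disagrees sum over $y$ to at most $kL$. If all pairs agree, then $y$ is not a chosen center. In that case deleting $y$ does not decrease $q_Z(x)$ for any $x\ne y$, so $p$ moves by exactly $p(y)$ in total variation. By Lemma 3.2(a) and $\sum_y\mathbb E\,p(y)=1$, the average sensitivity is at most $(kL+3m')/n=O(m'/n)$. $\square$
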